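# Binary versus Continuous Losses in Bandit Combinatorial Optimization: A Threshold at $d=k^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

In *bandit combinatorial optimization*, a player repeatedly selects a $k$-subset of $d$ arms from a fixed family and sees only its total loss. Ito et al. [10] asked whether continuous losses make this problem harder than binary losses. For three standard action sets, they showed that the difference is at most logarithmic. We show that, over all action sets, the answer changes at $d=k^2$. If $d=O(k^2)$, the two minimax regrets agree up to logarithmic factors on *every* action set and at every horizon, and slightly below this threshold they agree up to a universal constant. In contrast, for every $\varepsilon>0$ there are action sets with $d\le k^{2+\varepsilon}$ on which binary losses are *polynomially easier*. The separation occurs at a polynomial horizon, even when the continuous losses are i.i.d. and the binary losses are chosen adaptively. The same threshold determines whether seeing the $k$ individual losses without their labels can be substantially more useful than seeing their sum.

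# 1 Introduction

We study the following game. A player knows an *action set* $\mathcal A\subseteq\{a\in\{0,1\}^d\mid\|a\|_1=k\}$ and a horizon $T$. In round $t$, the environment fixes a loss vector $\ell_t$, while the player selects $a_t\in\mathcal A$ and observes $\ell_t^\top a_t$. The *regret* is
$$R_T=\max_{a\in\mathcal A}\mathbf E\Big[\sum_{t=1}^T\ell_t^\top(a_t-a)\Big].$$
We consider three classes of environments: *i.i.d.*, *oblivious*, and *adaptive*, where $\ell_t$ may depend on past actions. For a fixed class, let $\mathcal R_T^{\rm cont}(\mathcal A)$ and $\mathcal R_T^{\rm bin}(\mathcal A)$ be the minimax regrets for losses in $[0,1]^d$ and in $\{0,1\}^d$, respectively. Clearly $\mathcal R_T^{\rm bin}\le\mathcal R_T^{\rm cont}$.

Every action set satisfies $\mathcal R_T^{\rm cont}=O(\sqrt{dk^3T\log(ed/k)})$ [2; 4; 6]. Cohen et al. [8] nearly matched this bound using continuous losses with a common Gaussian shock. Ito et al. [10] then asked whether continuous losses are essentially harder than binary ones (their Q. 2). Using binary losses, they proved $\Omega(\sqrt{dk^3T})$ for the multitask, ranking and multiple-play problems.

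Their result compares the two kinds of losses on the hardest action sets. It gives no comparison on an action set whose regret is smaller, and the obvious reduction fails there. If each $\ell_{ti}$ is rounded independently, the observed count has variance $\sum_{i\in a_t}\ell_{ti}(1-\ell_{ti})$, which reveals information that $\ell_t^\top a_t$ does not contain. This leaves the following questions.

**Q. 1** Are binary losses as hard as continuous losses on each action set?

**Q. 2** If not, for which $d$ and $k$ is this guaranteed?

**Q. 3** Suppose that the player sees all $k$ losses of the chosen arms, but not which arm produced which loss. Is this more useful than their sum?

# 2 Main Results

Table 1 summarizes our results. Throughout, $\Lambda=\log(2dT)$.

Table 1: The ratio $\mathcal R_T^{\rm cont}/\mathcal R_T^{\rm bin}$. Rows marked $*$ assume $k\ge C\Lambda^3$.

| Action sets | Ratio | Reference |
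|---|---|---|
| Multitask, ranking, multiple-play ($d\ge2k$, large $T$) | $O(\sqrt{\log(ed/k)})$ | [10] with [4] |
| All, $d\le k^2/\Lambda^3$ $(*)$ | $O(1)$ | **Theorem 1** |
| All, $d=O(k^2)$ | $\Lambda^{O(1)}$ | **Theorem 1** |
| All, $d\le k^{2+\varepsilon}$ $(*)$ | $O(k^{\varepsilon/4}\Lambda^{3/4})$ | **Theorem 1** |
| Some, $d\le k^{2+\varepsilon}$ | at least $k^{\varepsilon/120}$ | **Theorem 2** |

**Theorem 1** (equivalence). *There is a universal constant $C$ such that the following holds for every action set, every horizon, and each of the three classes of environments. If $k\ge C\Lambda^3$, then*
$$\mathcal R_T^{\rm cont}(\mathcal A)\le C\max\Big\{1,\Big(\frac{d\Lambda^3}{k^2}\Big)^{1/4}\Big\}\,\mathcal R_T^{\rm bin}(\mathcal A).$$
*Without any condition on $k$, we have $\mathcal R_T^{\rm cont}(\mathcal A)\le d\,\mathcal R_T^{\rm bin}(\mathcal A)$. Hence, if $d=O(k^2)$, the ratio is $O(\Lambda^6)$ at every horizon.*

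Thus every lower bound proved with continuous losses transfers to binary losses in this range. The condition $d=O(k^2)$ covers arbitrary families of full permutations. It also covers arbitrary families of perfect matchings, spanning trees or Hamiltonian cycles in a simple graph.

The exponent 2 in this condition cannot be increased.

**Theorem 2** (separation). *There is a universal constant $C$ such that, for every $\varepsilon\in(0,1/2]$ and infinitely many $k$, there are an action set with $d\le k^{2+\varepsilon}$ and a horizon $T\le k^C$ for which*
$$\mathcal R_T^{\rm cont}(\mathcal A)\ge k^{\varepsilon/120}\,\mathcal R_T^{\rm bin}(\mathcal A)>0.$$
*This holds even if the left side refers to i.i.d. environments and the right side to adaptive environments.*

These theorems answer **Q. 1** and **Q. 2**. For **Q. 3**, let $\mathcal R_T^{\rm anon}$ be the minimax regret for losses in $[0,1]^d$ when the player observes the multiset $\{\ell_{ti}\mid i\in a_t\}$.

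**Corollary 1** (anonymous feedback). *We have $\mathcal R_T^{\rm anon}(\mathcal A)=\mathcal R_T^{\rm bin}(\mathcal A)$. Hence Theorems 1 and 2 also hold with $\mathcal R_T^{\rm anon}$ in place of $\mathcal R_T^{\rm bin}$.*

*Proof.* For binary losses, the sum determines the multiset, so $\mathcal R_T^{\rm anon}\ge\mathcal R_T^{\rm bin}$. Conversely, a player who sees the multiset can toss one coin for each value and count the heads. This simulates the binary environment that rounds every loss independently, and that environment has the same expected losses. $\square$

In particular, when $d=O(k^2)$, revealing the maximum, the median or the whole histogram of the chosen losses improves the regret by at most logarithmic factors.

The threshold has the following informal explanation. The information leaked by the variance of the count can be cancelled to first order by correlating each arm with a common shock, at strength $1/k$. Cancelling the remainder requires negative correlations of order $1/k^2$ among the arms. However, $d$ variables can have mutual negative correlations only of order $1/d$.

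For Theorem 1, we carry out this cancellation to all orders, using coins with *complex* biases. For Theorem 2, we build an action set on which the only hard instances force large, widely spread biases on auxiliary arms. Continuous losses can conceal these biases, whereas binary losses cannot.

# 3 Related Work

The closest work is that of Ito et al. [10], discussed above. The common shock was introduced for this problem by Cohen et al. [8], and a shared Bernoulli parameter was used in [10]. Our rounding starts from these ideas.

Shamir [14] showed that binary losses are much easier than continuous ones on *convex* domains, because a real-valued action can encode the whole loss vector in the digits of one observation. This is unavailable here, since a binary observation takes only $k+1$ values. Recent work on the multiple-play problem gives tight high-probability bounds [3] and studies feedback that also reveals the identity of one random arm [7]. We know of no earlier comparison of binary and continuous losses on general combinatorial action sets.

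Several of our tools come from elsewhere. The limit on negative correlation, and the use of signed mixtures of product measures, are familiar from finite versions of de Finetti's theorem [9; 11]. That $0/1$ linear systems can be exponentially ill-conditioned is classical; see [1]. Our upper bound for binary losses uses minimax duality as in [5], the trace–rank argument of Russo and Van Roy [13], and the square-root potential of Lattimore and Szepesvári [12].

# 4 Equivalence

## 4.1 Reduction to a rounding problem

We represent a binary loss vector as $(\mathbf 1+s)/2$ with $s\in\{\pm1\}^d$.

**Lemma 1.** *Suppose that each $\ell\in[0,1]^d$ is assigned a distribution of $s$, and that for some $\beta>0$ and $\delta\ge0$:*

1. *$|\mathbf E[s_i]-\beta(2\ell_i-1)|\le\delta$ for all $i$;*
2. *if $a\in\mathcal A$ and $a^\top\ell=a^\top\ell'$, the two laws of $a^\top s$ are within total variation distance $\delta$.*

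*Then $\mathcal R_T^{\rm cont}\le(\mathcal R_T^{\rm bin}+kT\delta)/\beta+2kT^2\delta$ in each class of environments.*

*Proof.* Run an algorithm for binary losses. After observing $a_t^\top\ell_t$, draw $s$ from the distribution assigned to the constant vector $(a_t^\top\ell_t/k)\mathbf 1$, and report $a_t^\top(\mathbf 1+s)/2$ to the algorithm.

By condition 2, this run can be coupled, except with probability $T\delta$, with a run against the binary environment that rounds $\ell_t$ itself. That environment belongs to the same class. In the latter run, condition 1 shows that the expected binary regret against $a$ is within $kT\delta$ of $\beta\,\mathbf E\sum_t\ell_t^\top(a_t-a)$. Failure of the coupling costs at most $2kT\cdot T\delta$. $\square$

## 4.2 Construction of the distribution

Let $c_0$ be a small and $C_1$ a large universal constant. Suppose that $L\ge C_1\log(2d)$ and $k\ge L^3$, and set
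$$c=c_0\min\{1,(k^2/(dL^3))^{1/4}\}.$$
For $\theta\in[-c,c]^d$, define
$$\varphi(x)=\sqrt{\tfrac L{2\pi}}\,e^{-Lx^2/2},\qquad\psi(\alpha)=\frac{k!}{2\pi k^k}\exp(ke^{\mathrm i\alpha}-\mathrm ik\alpha),$$
$$y=\frac Lk(u+\mathrm ig),\qquad z_i(u,g,\zeta,\alpha)=u+e^{\mathrm i\alpha}\,\frac{\exp(ye^\zeta\theta_i)-1}{y}.\tag{1}$$
The singularity at $y=0$ is removable. Let $B$ be the real box $|u|,|g|,|\nu|\le1/4$, $|\alpha|\le\sqrt{L/k}$. Define a complex measure on $\{\pm1\}^d$ by
$$\mu_\theta(s)=\int_B\varphi(u)\varphi(g)\varphi(\nu-\mathrm i\alpha)\psi(\alpha)\prod_{i=1}^d\frac{1+s_i\,z_i(u,g,\nu-\mathrm i\alpha,\alpha)}2\;du\,dg\,d\nu\,d\alpha.\tag{2}$$
Let $P_\theta$ be the positive part of $\operatorname{Re}\mu_\theta$, normalized to have mass one.

The bias of arm $i$ in (2) is $u+e^\nu\theta_i$ plus a complex correction of size at most $c^2L/k$. The corrections remove the leak. When their Euclidean norm is small, they barely change the phase of the integrand. This requirement produces the threshold.

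**Lemma 2.** *There are $\kappa\in[1/2,2]$, depending only on $L$, and $\delta=e^{-\Omega(L)}$ with the following properties. First, $|\mathbf E_{P_\theta}[s_i]-\kappa\theta_i|\le\delta$. Second, if $a\in\{0,1\}^d$, $\|a\|_1=k$ and $a^\top\theta=a^\top\theta'$, then the laws of $a^\top s$ under $P_\theta$ and $P_{\theta'}$ are within total variation distance $\delta$.*

We prove this lemma in Appendix A.

## 4.3 Proof of Theorem 1

We may assume that $\mathcal A$ contains two distinct actions $a,a'$. The constant losses $\mathbf 1-a$ and $\mathbf 1-a'$ then show that $\mathcal R_T^{\rm bin}\ge1/2$.

Take $L$ to be a large multiple of $\Lambda$, so that $\delta\le(2dT)^{-3}$. Apply Lemma 1 with the distributions $P_{c(2\ell-\mathbf 1)}$ and $\beta=c\kappa$. The additive terms are absorbed by $\mathcal R_T^{\rm bin}\ge1/2$, which proves the first bound.

For the second bound, give $s$ the probability $2^{-d}(1+(2\ell-\mathbf 1)^\top s/d)$. By symmetry, the law of $a^\top s$ depends only on $a^\top\ell$. Lemma 1 applies with $\beta=1/d$ and $\delta=0$. $\square$

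# 5 Separation

## 5.1 Proof idea

The action set consists of $H$ tasks. In a typical action, each task takes a block of arms and omits one of them, which we call selecting an *item*. With $\rho$ items per task and a common shock, finding the best items costs regret of order $kH\sqrt{\rho T}$.

We add *crossover* options, which compare many items at once and can be explored at almost no cost. To hide an advantage of $2^{-n}$ from them, the environment must double it along a chain of $n$ stages, until it has constant size.

We also add *test* options. To hide the amplified advantage from these, the environment must spread it over far more than $k^2$ arms. Continuous losses can do this without changing any observation. With binary losses, the second moments of the counts rule out most items.

## 5.2 Construction of the action set

**Parameters.** Let $C_0$ be a large universal integer and $G$ a large power of two. Let $m$ be the least power of two with $m\ge G^{10/\varepsilon}$, and set
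$$\lambda=G^4,\quad H=G^5,\quad n=C_0\log_2m,\quad M=4(n+1)m,\quad k=H(M-1).$$
Let $\rho$ be the least power of two with $\rho\ge k^2G$, and set
$$Q=\rho/m,\qquad T=4^{n-1}k^2\rho,\qquad R^*=kH\sqrt{\rho T}=2^{1-n}HT.$$
We take $G$ large enough that $n\le m$. The exponents hidden in $\operatorname{poly}(m)$ below then do not depend on $C_0$.

The items are $o=(q,j)\in\mathcal O=[Q]\times[m]$. We also identify $\mathcal O$ with the field $\mathbb F$ of order $\rho$, and its additive group with $\{0,1\}^{\log_2\rho}$. Let $\chi$ be a nontrivial additive character. Fix $\Gamma\subseteq\mathbb F\setminus\{0\}$ of size $G/2$. For $x\in\mathbb F$ and $p=(\gamma,\pm)\in\Gamma\times\{+,-\}$, put $\chi_o(x,p)=\pm\chi(ox\gamma)$.

**Arms.** The $H$ tasks use disjoint copies of the following arms. Each arm $i$ has a *profile* $f_i:\mathcal O\to[-1,1]$, and $\mathbb 1_o$ denotes the indicator function of $o$.

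- *Units.* Each item $o$ has a unit with stages $r=0,\dots,n$. Stage $r$ has two arms of profile $2^{r-n}\mathbb 1_o$ and two of profile $-2^{r-n}\mathbb 1_o$. Fix a positive arm in stage $0$ and one in stage $n$, and let $e_o$ and $e_o^\uparrow$ be their unit vectors. The *block* $X_q$ is the indicator vector of the $M$ arms in the units $(q,1),\dots,(q,m)$.
- *Wires.* A wire is a group of $G$ arms with the same profile. There is a *zero wire* of profile $0$. At each level $r=0,\dots,\log_2\rho$, there is a *butterfly wire* for each profile $o\mapsto\pm(-1)^{\alpha\cdot o_{\le r}}\mathbb 1\{o_{>r}=\alpha'\}$, where $\alpha,\alpha'$ are bit strings of the appropriate lengths. For each $(x,p,p')$, there is an *output wire* of profile $o\mapsto(\chi_o(x,p)+\chi_o(x,p'))/2$.
- *Filler.* There are $M-8$ further arms of profile $0$.

Let $\Sigma$ be the set of sign vectors $\sigma$ on one unit with $\sum_i\sigma_if_i=0$. Let $\mathcal H$ consist of the $m-1$ nonconstant rows of the Sylvester–Hadamard matrix of order $m$. A *pattern* on a block is a sign vector $h\otimes\sigma$, with $h\in\mathcal H$ and $\sigma\in\Sigma$, which equals $h_j\sigma$ on the $j$-th unit. Its entries sum to zero, and its negative is also a pattern.

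**Options.** An option of a task is one of the following sets of arms.

| Kind | Definition | Size |
|---|---|---|
| full | $X_q$ | $M$ |
| item | $w_o=X_q-e_o$, for $o=(q,j)$ | $M-1$ |
| interval | $X_q-\sum_{j\in I}e_{(q,j)}$, where $I$ is a part of a fixed partition of $[m]$ into $\lambda$-sets | $M-\lambda$ |
| crossover | $\frac12(X_q+s)+\frac12(X_{q'}+s')$, for patterns $s,s'$ on blocks $q\ne q'$ | $M$ |
| test | the filler and any eight other arms whose profiles sum to zero | $M$ |

Crossovers and tests are called *special*. An action selects one option in each task so that, for some integer $\iota\ge0$, it has $\iota$ intervals, $\iota$ special options, $\iota(\lambda-2)$ full options and $H-\iota\lambda$ items. Every action has exactly $k$ arms.

Each task has $O(\rho G^3\log T)$ arms and $T^{O(1)}$ options, of which $\operatorname{poly}(m)$ are tests. For each task, fix one way to complete a special option in that task to an action. The completions of its tests are its *test actions*.

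## 5.3 Regret bounds

**Lemma 3.** *For i.i.d. environments, $\mathcal R_T^{\rm cont}(\mathcal A)\ge R^*/160$.*

The next lemma is where binary losses differ from continuous ones.

**Lemma 4.** *Fix a task and a distribution $P$ on $\{0,1\}^d$. There are numbers $\beta_o\ge0$ with $\frac1\rho\sum_o\beta_o^2=O(G^{-1/2})$ that have the following property. Let $P'$ be any distribution on $\{0,1\}^d$. Let $\delta$ be the largest total variation distance between the laws of $a^\top\ell$ under $P$ and $P'$, over the test actions $a$ of the task. Then, for all $o,o'$,*
$$\big|(\mathbf E_{P'}-\mathbf E_P)[\ell^\top(e_o^\uparrow-e_{o'}^\uparrow)]\big|\le\beta_o+\beta_{o'}+\operatorname{poly}(m)\,\delta^{1/4}.$$

**Lemma 5.** *For adaptive environments, $\mathcal R_T^{\rm bin}(\mathcal A)=O(R^*G^{-1/8}\log T)$.*

These lemmas are proved in Appendices B, C and D.

*Proof of Theorem 2.* For fixed $\varepsilon$, we have $\log T=O(\log G)$. For large $G$, it follows that
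$$d=O(k^2G^9\log T)\le k^2G^{10}\le k^{2+\varepsilon},\qquad T\le k^{2C_0+6},\qquad k\le G^{13/\varepsilon}.$$
By Lemmas 3 and 5, the ratio of the two regrets is at least $G^{1/9}\ge k^{\varepsilon/120}$. $\square$

# 6 Conclusion

When $d=O(k^2)$, binary losses are as hard as continuous losses on every action set, up to logarithmic factors. This fails once $d$ exceeds $k^2$ by any polynomial factor. The same holds for anonymous feedback compared with the sum. Theorem 2 is consistent with the worst-case bounds of [10], because its action sets have regret well below $\sqrt{dk^3T}$.

The exact exponent above the threshold remains open: at polynomial horizons, our bounds place it between $\varepsilon/120$ and $\varepsilon/4$. Our separating action sets are built for the purpose, and the algorithm in Lemma 5 is obtained by duality. We do not know whether a separation occurs for a classical family of actions.

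# A Proof of Lemma 2

Call a quantity *negligible* if it is $e^{-\Omega(L)}$. Since $L\ge C_1\log(2d)$, fixed powers of $k$ and $L$ do not affect negligibility. Stirling's formula gives $|\psi(\alpha)|\le\sqrt k\,e^{-k\alpha^2/5}$ on $[-\pi,\pi]$, so $\int|\psi|=O(1)$.

On $B$, write $z_i=x_i+\epsilon_i$ with $x_i=u+e^\nu\theta_i\in[-1/3,1/3]$. The inequality $|e^w-1-w|\le|w|^2$ for $|w|\le1$ gives
$$|\epsilon_i|\le c^2L/k,\qquad\sum_i|\epsilon_i|^2\le c_0^4/L.\tag{3}$$
These bounds remain valid if $u$ is replaced by $u+\mathrm i\tau$ with $|\tau|\le1/8$.

**Positivity.** The weight $\varphi(u)\varphi(g)\varphi(\nu-\mathrm i\alpha)\psi(\alpha)$ has absolute integral $O(1)$. Since $k\ge L^3$, its phase is at most
$$L|\nu\alpha|+k|\sin\alpha-\alpha|\le\tfrac14+\tfrac16$$
in absolute value. The product in (2) equals the product distribution with means $x_i$, multiplied by
$$W=\prod_i(1+\epsilon_i\xi_i),\qquad\xi_i=\frac{s_i}{1+x_is_i}.$$
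Under that distribution, the $\xi_i$ are independent, centered and bounded by $3/2$. By (3), we have $\mathbf E|W|^2\le2$ and $|\arg W|\le|\sum_i\xi_i\operatorname{Im}\epsilon_i|+1/2$. Hoeffding's inequality gives $\Pr[|\arg W|>1]\le2e^{-L}$.

Outside this event, the integrand has nonnegative real part, because $1+5/12<\pi/2$. By Cauchy–Schwarz, the negative part of $\operatorname{Re}\mu_\theta$ has negligible mass.

Next, we study the Fourier transform $\sum_s\mu_\theta(s)e^{\mathrm i\omega a^\top s}$. It is the integral (2) with the product replaced by
$$\Phi=\prod_{i\in a}(\cos\omega+\mathrm iz_i\sin\omega).$$
Adding $\pi$ to $\omega$ multiplies $\Phi$ by $(-1)^k$, so we may assume $|\omega|\le\pi/2$.

**High frequencies.** Suppose $L/k\le\omega\le\pi/2$. For $|x|\le1/3$ and $0\le\tau\le1/8$,
$$|\cos\omega+\mathrm i(x+\mathrm i\tau)\sin\omega|^2=1-2\tau\sin\omega\cos\omega-(1-\tau^2-x^2)\sin^2\omega\le1-2\tau\sin\omega.$$
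By (3), we obtain $|\Phi|\le\exp(-k\tau\sin\omega+c^2L)$ when $\operatorname{Im}u=\tau$.

The integrand is entire in $u$, so we may replace $[-1/4,1/4]$ by the other three sides of the rectangle of height $1/8$. On the vertical sides, $|\varphi(u)|\le\sqrt L\,e^{-3L/128}$. On the top side, $\int|\varphi|\le e^{L/128}$ and $k\tau\sin\omega\ge L/(4\pi)$. Hence the transform is negligible. For $\omega\le-L/k$, shift the contour downwards instead.

**Low frequencies.** Suppose $|\omega|\le L/k$. For all real $u,g,\alpha$ and $|\operatorname{Re}\zeta|\le1/4$, we have $|z_i-u|\le2ce^{2c|y|}$. Since $k\omega^2\le1$, it follows that
$$|\Phi|\le\exp\big(u^2/2+2cL(|u|+|g|+1)\big).\tag{4}$$
We make three changes to the integral, in order.

1. Move the contour of $\zeta$ from $[-1/4,1/4]-\mathrm i\alpha$ to $[-1/4,1/4]$. On the vertical sides, $|\varphi(\zeta)|\le\sqrt L\,e^{1/2-L/32}$.
2. Extend $\alpha$ to $[-\pi,\pi]$. On the added range, $|\psi|\le\sqrt k\,e^{-L/5}$.
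3. Extend $(u,g)$ to $\mathbb R^2$.

By (4), each change has a negligible effect if $c_0$ is small enough.

The resulting integral can be evaluated exactly. Fix $\zeta$, and put
$$F(u)=(\cos\omega+\mathrm iu\sin\omega)^k,\qquad\phi_i=\frac{\exp(ye^\zeta\theta_i)-1}y.$$
Expanding $\exp(ke^{\mathrm i\alpha})$ shows that $\int_{-\pi}^\pi e^{\mathrm ij\alpha}\psi(\alpha)\,d\alpha=k!/((k-j)!\,k^j)$ for $0\le j\le k$. Therefore
$$\int_{-\pi}^\pi\Phi\,\psi\,d\alpha=\sum_{S\subseteq a}k^{-|S|}F^{(|S|)}(u)\prod_{i\in S}\phi_i.\tag{5}$$
Now $u$ and $g$ are independent $N(0,1/L)$ variables. For a polynomial $F$ and an entire function $f$ of exponential type, Gaussian integration by parts gives
$$\mathbf E[Lu\,f(y)F(u)]=\mathbf E\big[\tfrac Lkf'(y)F(u)+f(y)F'(u)\big],\qquad\mathbf E[\mathrm iLg\,f(y)F(u)]=-\mathbf E\big[\tfrac Lkf'(y)F(u)\big].$$
Adding these yields $\mathbf E[f(y)F'(u)]=k\,\mathbf E[yf(y)F(u)]$. By repeated use of this identity, the expectation of (5) is
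$$\mathbf E\Big[F(u)\prod_{i\in a}(1+y\phi_i)\Big]=\mathbf E\big[F(u)\exp(ye^\zeta a^\top\theta)\big].$$
This depends on $\theta$ only through $a^\top\theta$.

**Conclusion.** If $a^\top\theta=a^\top\theta'$, the two Fourier transforms differ negligibly at every frequency. Since $a^\top s$ takes $k+1$ values, Fourier inversion shows that the two induced measures differ negligibly in total variation. Taking $\omega=0$ shows that $\mu_\theta$ has mass one up to a negligible error.

Finally, $\sum_ss_i\mu_\theta(s)$ is the integral of $z_i$, and $|z_i|$ is at most twice the right side of (4). The same three changes therefore apply. We have $\int e^{\mathrm i\alpha}\psi=1$, and $\mathbf E f(y)=f(0)$ by rotation invariance. Hence this integral is negligibly close to $\kappa\theta_i$, where
$$\kappa=\int_{-1/4}^{1/4}e^\zeta\varphi(\zeta)\,d\zeta\in[1/2,2].$$
By the positivity step, passing from $\operatorname{Re}\mu_\theta$ to $P_\theta$ changes all these quantities negligibly. $\square$

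# B Proof of Lemma 3

Let $v_{b,o}$ be the vector with entries $f_i(o)$ on the arms of task $b$ and zeros elsewhere. An item or interval option of task $b$ that omits $e_o$ from its block has inner product $-2^{-n}$ with $v_{b,o}$. Every other option is orthogonal to $v_{b,o}$. Let $N_{b,o}$ count the rounds in which the player makes this omission. Each action makes exactly $H$ omissions, so $\sum_{b,o}N_{b,o}=HT$.

Independently for each task, let $o_b=\bot$ with probability $1/2$, and otherwise let $o_b$ be uniform in $\mathcal O$. Put $v_{b,\bot}=0$. Given these choices, generate each loss vector independently as
$$\ell=\big(\tfrac12+\xi\big)\mathbf 1+\tfrac14\sum_bB_bv_{b,o_b}\in[0,1]^d.$$
Here the $B_b$ are fair bits, and $\xi$ has density $f(x)=4\cos^2(2\pi x)$ on $[-1/4,1/4]$. Omitting $e_{o_b}$ gains $\epsilon=2^{-n}/8$ in expectation.

Compare $o_b=\bot$ with $o_b=o$, keeping the other hidden items fixed. The observation laws differ only in the rounds counted by $N_{b,o}$. In such a round, after conditioning on the other bits and rescaling, they are $f$ and $(f+f_1)/2$, where $f_1$ is $f$ shifted by $2\epsilon/k$. Since $\int((\sqrt f)')^2=4\pi^2$,
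$$\mathbf{KL}\Big(f\,\Big\|\,\frac{f+f_1}2\Big)\le\int\frac{(f-f_1)^2}{2(f+f_1)}\le\int(\sqrt f-\sqrt{f_1})^2\le\frac{16\pi^2\epsilon^2}{k^2}.$$
By convexity, the bound also holds without the conditioning.

Let $n_{b,o}=\mathbf E[N_{b,o}\mid o_b=\bot]$. The chain rule and Pinsker's inequality give
$$\mathbf E[N_{b,o}\mid o_b=o]\le n_{b,o}+T\sqrt{8\pi^2\epsilon^2n_{b,o}/k^2}.$$
Since $n_{b,o}\le2\mathbf E[N_{b,o}]$, the average of $n_{b,o}$ over $(b,o)$ is at most $2T/\rho$. Compare the player with an all-item action that selects every $o_b\ne\bot$. By Jensen's inequality, the expected regret is at least
$$\frac{\epsilon HT}2\Big(1-\frac2\rho-\frac{4\pi\epsilon}k\sqrt{\frac T\rho}\Big)=\frac{\epsilon HT}2\Big(1-\frac2\rho-\frac\pi4\Big)\ge\frac{R^*}{160}.\qquad\square$$

# C Proof of Lemma 4

Put $s=2\ell-\mathbf 1$, and let $y_i$ be the average of $s$ over wire $i$. Write $\mathbf E$ and $\mathbf E'$ for expectations under $P$ and $P'$. Call a function of $s$ *observable* if its two expectations differ by at most $\operatorname{poly}(m)\delta$.

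## C.1 Observable functions

A *relation* is a multiset $r$ of four wires whose profiles sum to zero. Call a real vector $N$ indexed by wires *admissible* if
$$\sum_iN_i=8,\qquad\sum_iN_if_i=0,\qquad\|N\|_1\le\operatorname{poly}(m).$$
Four copies of the zero wire form a relation, and so do two wires with opposite profiles, padded with zero wires. Further relations express twice an output wire through two butterfly wires, and a butterfly wire through two wires of the previous level.

Modulo relations, every wire therefore reduces to the level-$0$ wires with profiles $\mathbb 1_o$, using relations of total weight $O(\rho)$. These profiles are linearly independent. Hence every admissible vector has the form $N=2\sum_r\alpha_rr$, with $\sum_r\alpha_r=1$ and $\sum_r|\alpha_r|\le\operatorname{poly}(m)$.

For $N=r+r'$, form a random test by sampling $N_i$ arms without replacement from each wire $i$. Let $Z$ be the sum of $s$ over the other $k-8$ arms of the test action. Given $s$, the first two moments of $a^\top s$ are
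$$Z+N^\top y\qquad\text{and}\qquad\Psi(N)=(Z+N^\top y)^2+\sum_i\frac{N_i(G-N_i)}{G-1}(1-y_i^2).\tag{6}$$
The factor $1-y_i^2$ uses the fact that the entries of $s$ are $\pm1$.

Both functions in (6) are observable for $N=r+r'$. Every polynomial $\Psi$ of degree at most two satisfies
$$\Psi\Big(2\sum_r\alpha_rr\Big)=2\sum_{r,r'}\alpha_r\alpha_{r'}\Psi(r+r')-\sum_r\alpha_r\Psi(2r)\qquad\text{if }\sum_r\alpha_r=1.$$
Thus both functions are observable for every admissible $N$.

From now on, regard $y$ as a vector on the $J=\rho G^2$ output wires, and write $y_0$ for the average over the zero wire. We use the inner product $\langle u,v\rangle=J^{-1}\sum_iu_iv_i$, and products of vectors are entrywise. Let $K$ be the space of vectors of the form $A(x,p)+A(x,p')$. Let $\Pi$ be the orthogonal projection onto $K$, and put $e=y-\Pi y$.

The space $K$ contains the constants and each vector $(f_i(o))_i$. Hence, for $u\in K^\perp$ with $\|u\|\le1$, eight copies of the zero wire plus $\pm u/J$ form an admissible vector. The even and odd parts of $\Psi$ in $u$ show that
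$$\langle u,y\rangle^2-\frac{\langle u^2,\mathbf 1-y^2\rangle}{J(G-1)}\qquad\text{and}\qquad\frac G{G-1}\langle u,y^2\rangle-2(Z+8y_0)\langle u,y\rangle\tag{7}$$
are observable. Note that $|Z+8y_0|\le k$. Summing the first function over an eigenbasis gives, for any symmetric operator $\mathsf B$ of norm at most one,
$$|(\mathbf E'-\mathbf E)\langle e,\mathsf Be\rangle|\le2/G+\operatorname{poly}(m)\delta.\tag{8}$$

Define $u_o(x,p,p')=\chi_o(x,p)+\chi_o(x,p')$ and $F_o=\langle u_o,y\rangle$. For each $x$, the values $\chi_o(x,p)$ sum to zero over $p$. Together with the orthogonality of characters, this shows that $u_o/J$ has total weight $0$ and total profile $\mathbb 1_o$. Adding the wire of profile $-\mathbb 1_o$ and seven copies of the zero wire gives an admissible vector.

Compare its first moment in (6) with that of the test formed by $e_o^\uparrow$, a random arm of the wire of profile $-\mathbb 1_o$, and six random arms of the zero wire. We find that
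$$s^\top e_o^\uparrow-y_0-F_o\quad\text{is observable.}\tag{9}$$

## C.2 Bounding $F_o$

Let $\omega_o(x,p,p')=\chi_o(x,p)\chi_o(x,p')$ and $S_o=\langle\omega_o,(\Pi y)^2\rangle$. Write $\Pi y=A(x,p)+A(x,p')$. Then
$$F_o=2\operatorname{avg}_{x,p}(A\chi_o),\qquad S_o=2\operatorname{avg}_x\big(\operatorname{avg}_pA\chi_o\big)^2\ge F_o^2/2.\tag{10}$$
Obtain $\omega_o^\circ$ from $\omega_o$ by setting to zero the entries where $p$ and $p'$ have the same $\gamma$. These form a fraction $2/G$ of the entries. For each $x$, all row and column sums of $\omega_o^\circ$ vanish, so $\omega_o^\circ\in K^\perp$. Put $U_o=\langle\omega_o^\circ,y\rangle$ and $V_o=\|\Pi(\omega_oe)\|$. We claim that, for every $y$,
$$\operatorname{avg}_oU_o^2\le1/\rho,\qquad\operatorname{avg}_oV_o^2\le5/G,\qquad\operatorname{avg}_oS_o\le\sqrt{5/G}.\tag{11}$$
For $\gamma\ne\gamma'$, the functions $x\mapsto\chi(ox(\gamma+\gamma'))$ run through all characters as $o$ varies. The first bound follows from Parseval's identity and Jensen's inequality.

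For the other two, let $w=e$ or $w=\Pi y$. The projection $\Pi$ acts separately at each $x$, and at each $x$ the vector $w$ has mean square at most one. The mean square of $\Pi(\omega_ow)$ at $x$ is at most the mean squared row average of $\omega_ow$ plus its mean squared column average. For $x\ne0$, the orthogonality of characters in $o$ gives
$$\operatorname{avg}_o\big(\operatorname{avg}_{p'}\omega_ow\big)^2\le\tfrac2G\operatorname{avg}_{p'}w^2,$$
and the same holds for columns. The value $x=0$ contributes at most $1/\rho$. Thus $\operatorname{avg}_o\|\Pi(\omega_ow)\|^2\le5/G$. Since $S_o\le\|\Pi(\omega_o\Pi y)\|$, this proves (11).

Now expand $y=\Pi y+e$ to obtain
$$S_o=\langle\omega_o,y^2\rangle-\langle e,\omega_oe\rangle-2\langle\Pi y,\Pi(\omega_oe)\rangle.$$
Apply the second function in (7) with $u=\omega_o^\circ$ to the first term, and (8) to the second term. This gives
$$\mathbf E'S_o\le\mathbf ES_o+6/G+(\mathbf E'+\mathbf E)\big[2k|U_o|+2V_o\big]+\operatorname{poly}(m)\delta.$$
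Up to $\operatorname{poly}(m)\delta$, (7) and (8) also give $\mathbf E'U_o^2\le\mathbf EU_o^2+1/\rho$ and $\mathbf E'V_o^2\le\mathbf EV_o^2+2/G$. By (10), both $\mathbf EF_o^2$ and $\mathbf E'F_o^2$ are therefore at most $\beta_o^2+\operatorname{poly}(m)\sqrt\delta$, where
$$\beta_o^2=2\mathbf ES_o+12/G+8k\sqrt{\mathbf EU_o^2+1/\rho}+8\sqrt{\mathbf EV_o^2+2/G}.$$
This quantity depends only on $P$. By (11) and $\rho\ge k^2G$, its average over $o$ is $O(G^{-1/2})$.

Finally, $|(\mathbf E'-\mathbf E)F_o|\le2\beta_o+\operatorname{poly}(m)\delta^{1/4}$. Subtracting (9) for $o'$ from (9) for $o$ cancels $y_0$, and $s=2\ell-\mathbf 1$ gives the claim. $\square$

# D Proof of Lemma 5

## D.1 The Bayesian problem

The binary game is finite. By the minimax theorem, it suffices to bound the expected regret for an arbitrary known prior on pairs consisting of a deterministic adaptive environment and a comparator $a^*$.

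Fix a round, and let $\mathbf E_t$ denote the posterior expectation. The player will draw an action from a distribution $\pi$. For an event determined by $a^*$, let $x$ be its posterior probability, and define
$$\Delta=\mathbf E_t[\ell]-\mathbf E_t[\ell\mid\text{event}],\qquad D=\mathop{\mathbf E}_{a\sim\pi}\sum_{v=0}^k\Big(\sqrt{p_a(v\mid\text{event})}-\sqrt{p_a(v)}\Big)^2,$$
where $p_a$ is the posterior law of $a^\top\ell$. Events of probability zero are ignored. Total variation distance is at most Hellinger distance, so
$$\|\Delta\|_\pi^2:=\mathop{\mathbf E}_{a\sim\pi}(\Delta^\top a)^2\le k^2D.\tag{12}$$
By Bayes' rule, the expected increase of $x\log x$ in this round is $x$ times a KL divergence, and hence at least $xD$. The expected decrease of $\sqrt x$ equals $\sqrt xD/2$. If $x_1$ is the prior probability, summing over rounds gives
$$\mathbf E\sum_txD\le x_1\log(1/x_1),\qquad\mathbf E\sum_t\sqrt x\,D\le2\sqrt{x_1}.\tag{13}$$

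We write $x_w,\Delta_w,D_w$ for the event that $a^*$ uses option $w$ in task $b$, suppressing $b$. For $w=w_o$ we use the subscript $o$.

Suppose that a fixed class of options appears in at most $n'\ge1$ tasks of any action. There are $T^{O(1)}$ options, so (13) gives
$$\mathbf E\sum_{t,b}\ \sum_{w\text{ in the class}}x_wD_w=O(n'\log T).\tag{14}$$
By Cauchy–Schwarz, for any $r>0$,
$$\mathbf E\sum_{t,b}k\Big(r\sum_{w\text{ in the class}}x_wD_w\Big)^{1/2}=O\Big(R^*\sqrt{\frac{rn'\log T}{\rho H}}\Big).\tag{15}$$

## D.2 Heavy and light items

Put $\eta=G^{-1/8}$. For each task, apply Lemma 4 to the posterior law of $\ell$. Call $o=(q,j)$ *suspicious* if $\beta_o+\frac1m\sum_{j'}\beta_{(q,j')}>\eta$. By Markov's inequality, $O(\rho G^{-1/4})$ items are suspicious.

We use the following fact. For any nonnegative vector $x$ and integer $j\ge1$, we can decrease at most $j$ entries so that every entry is at most $1/j$ times the new total. To see this, cap the entries at the largest $\vartheta\ge0$ with $\sum_i\min\{x_i,\vartheta\}\ge j\vartheta$. If more than $j$ entries exceeded $\vartheta$, then $\vartheta$ could be increased.

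Start from $(x_o)_o$ and set the suspicious entries to zero. Apply the fact within each block with $j=16\lambda^2$. Then apply it to the block totals with $j=2$, scaling each affected block proportionally. Call the result $x^{\rm light}$, and put $x^{\rm heavy}=x-x^{\rm light}$. The support of $x^{\rm heavy}$ has size at most
$$O(\rho G^{-1/4})+16\lambda^2Q+2m=O(\rho G^{-1/4}).\tag{16}$$
Write $x^{\rm light}=\mu_b\nu$, where $\nu$ is a probability distribution; tasks with $\mu_b=0$ have no light terms below. Then $\nu$ avoids the suspicious items, and
$$\nu(q)\le1/2,\qquad\|\nu(\cdot\mid q)\|_2\le1/(4\lambda).\tag{17}$$

Assign each task of $a^*$ one of five *types*: full, interval, special, heavy or light. An item $o$ is called light with probability $x_o^{\rm light}/x_o$, using an independent coin. Let $x_w^\tau$ be the posterior probability of option $w$ with type $\tau$, and let $\bar w_\tau$ be the mean option given type $\tau$.

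## D.3 The strategy

Put $\tilde e_o=e_o-2^{-n}e_o^\uparrow$. We first show that, within one unit, $\tilde e_o/2\in\operatorname{conv}\Sigma$.

Consider a $\{0,\pm1\}$-vector whose total profile is zero and which has an even number of zeros in every stage. It is the midpoint of two elements of $\Sigma$, because its zeros can be filled with cancelling pairs of signs in two opposite ways.

Multiply the unit vector of each arm by the sign of its profile, and let $g_r$ be the average of these four vectors in stage $r$. The observation applies to the difference of two such vectors from one stage. It also applies to the sum of all four in stage $r$ minus any two in stage $r+1$. Averaging gives
$$e_o-g_0,\ \ g_n-e_o^\uparrow\in\tfrac34\operatorname{conv}\Sigma,\qquad g_r-\tfrac12g_{r+1}\in\tfrac14\operatorname{conv}\Sigma.$$
The claim follows from $0\in\operatorname{conv}\Sigma$ and the identity
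$$\tilde e_o=(e_o-g_0)+\sum_{r<n}2^{-r}\big(g_r-\tfrac12g_{r+1}\big)+2^{-n}(g_n-e_o^\uparrow).$$
Fix a random $\sigma\in\Sigma$ with mean $\tilde e_o/2$. We write $e_q,\tilde e_q,e_q^\uparrow$ for the averages of $e_o,\tilde e_o,e_o^\uparrow$ over block $q$.

**Random crossovers.** Draw $q\ne q'$, each with marginal distribution $\nu$. This is possible by (17): place the masses around a circle and take two antipodal points. Expand
$$\nu(\cdot\mid q)-\mathbf 1/m=\sum_{h\in\mathcal H}\hat\nu_hh.$$
By (17) and Cauchy–Schwarz, $\sum_h|\hat\nu_h|\le1/(4\lambda)$. With probability $2\lambda|\hat\nu_h|$, let $s=-\operatorname{sgn}(\hat\nu_h)\,h\otimes\sigma$. With the remaining probability, which is at least $1/2$, let $s=\pm h\otimes\sigma$ with uniform $h$ and a uniform sign. Generate $s'$ from $q'$ in the same way, independently. The resulting crossover has mean
$$\sum_q\nu(q)X_q-\lambda\sum_{o=(q,j)}\nu(o)(\tilde e_o-\tilde e_q).\tag{18}$$

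**The sampling distribution.** We define three distributions on $\mathcal A$.

- Under $\pi_0$, draw the vector of types from its posterior. Then draw the options independently across tasks, each from its posterior given its own type.
- Under $\pi_1$, proceed in the same way unless at least $\lambda$ tasks are light. In that case, select a uniformly random ordered list of $\lambda$ light tasks. The first gets a random crossover. The second gets an interval with $q\sim\nu$ and uniform $I$. The others in the list get full options with $q\sim\nu$.
- Under $\pi_2$, draw a test action uniformly.

The modification in $\pi_1$ increases $\iota$ by one, so it yields a valid action. The player uses
$$\pi=(1-T^{-1/2})\frac{\pi_0+\pi_1}2+T^{-1/2}\pi_2.$$
By (12), both $\|\Delta\|_{\pi_0}^2$ and $\|\Delta\|_{\pi_1}^2$ are at most $4k^2D$.

Let $\kappa_b$ be the probability under $\pi_1$ that task $b$ is first in the list. Every other position has the same probability. Let $\mu_b'$ be the probability that $b$ is light and at least $\lambda$ tasks are light. Then
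$$\sum_b\kappa_b\le1,\qquad\mu_b'\le H\kappa_b,\qquad\sum_b(\mu_b-\mu_b')\le\lambda.\tag{19}$$

## D.4 Analysis of the regret

Let $\bar a$ be the mean of $\pi$. Let $z^*$ be obtained from $a^*$ by replacing each option with the mean $\bar w_\tau$ of its type. The posterior expected regret of the round equals
$$\mathbf E_t[\ell]^\top(\bar a-\mathbf E_ta^*)+\mathbf E_t\big[(\mathbf E_t[\ell]-\ell)^\top z^*\big]+\sum_{b,\tau,w}x_w^\tau\,\Delta_w^\top(w-\bar w_\tau).\tag{20}$$
We bound the total of each term over all rounds.

**The first term.** The mean of $\pi_0$ is $\mathbf E_ta^*$. By (18), the mean of $\pi_1$ differs from it, in task $b$, by
$$\kappa_b\lambda\sum_o\nu(o)\big[(e_o-e_q)-(\tilde e_o-\tilde e_q)\big]=\kappa_b\lambda2^{-n}\sum_o\nu(o)(e_o^\uparrow-e_q^\uparrow).$$
Including $\pi_2$, the total is at most $\lambda2^{-n}T+k\sqrt T=O(R^*/G)$.

**The second term.** We use the trace–rank inequality [13]. If weights $x_i\ge0$ are given and the vectors $z_i$ span a space of dimension at most $r$, then
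$$\sum_ix_i\Delta_i^\top z_i\le\Big(r\sum_{i,j}x_ix_j(\Delta_i^\top z_j)^2\Big)^{1/2}.\tag{21}$$
This is $\operatorname{tr}A\le\sqrt{\operatorname{rank}A}\,\|A\|_F$ for $A_{ij}=\sqrt{x_ix_j}\,\Delta_i^\top z_j$.

The vector $z^*$ lies in a space of dimension at most $5H$. It is distributed as the conditional mean of $a\sim\pi_0$ given the types. Apply (21) over the values of $a^*$ and its types, then Jensen's inequality, and then (13) for the events $\{a^*=a\}$. The total is
$$O\big(k\sqrt{HT\log|\mathcal A|}\big)=O\big(R^*\sqrt{\log T/\rho}\big).$$

**Types other than light.** Under $\pi_0$, the tasks are independent given the types. Hence, for every $\Delta$, $b$ and $\tau$,
$$\sum_wx_w^\tau\big(\Delta^\top(w-\bar w_\tau)\big)^2\le\|\Delta\|_{\pi_0}^2.\tag{22}$$
By (21) and (22), the bound (15) applies to each of these four types, with $r$ bounding the dimension spanned by its options.

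| Type | $r$ | $n'$ |
|---|---|---|
| full | $\rho/m$ | $H$ |
| interval | $\rho/\lambda$ | $H/\lambda$ |
| special | $O(\rho G^3\log T)$ | $H/\lambda$ |
| heavy | $O(\rho G^{-1/4})$, by (16) | $H$ |

Each contributes $O(R^*G^{-1/8}\log T)$.

It remains to treat the light items. We split their weights as $\mu_b\nu=(\mu_b-\mu_b')\nu+\mu_b'\nu$.

**Light items without exploration.** Put $x_o''=(\mu_b-\mu_b')\nu(o)\le x_o^{\rm light}$. By (22), we have $|\Delta_o^\top(w_o-\bar w_{\rm light})|\le2k\sqrt{D_o/x_o^{\rm light}}$. In one round, this part contributes at most
$$2k\sum_{b,o}\sqrt{x_o''D_o}\le2k\Big(\sum_{b,o}\sqrt{x_o''}\Big)^{1/2}\Big(\sum_{b,o}\sqrt{x_o}\,D_o\Big)^{1/2}.$$
By (19), the first sum on the right is at most $\sqrt{\lambda H\rho}$. By (13), the second has expected total at most $2H\sqrt\rho$ over all rounds. Cauchy–Schwarz gives a total of $O(R^*(\lambda/H)^{1/4})=O(R^*G^{-1/4})$.

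**Light items with exploration.** For $o=(q,j)$, write
$$w_o=w_o'-2^{-n}(e_o^\uparrow-e_q^\uparrow),\qquad w_o'=(X_q-e_q)-(\tilde e_o-\tilde e_q).\tag{23}$$
We may assume $\kappa_b>0$. Condition on task $b$ being second or third in the list under $\pi_1$. This shows that, for $q\sim\nu$, the variances of $\Delta^\top(X_q-\lambda e_q)$ and $\Delta^\top X_q$ are both at most $\|\Delta\|_{\pi_1}^2/\kappa_b$. By convexity, so is the variance of $\Delta^\top(X_q-e_q)$.

Next, condition on $b$ being first and on the use of a uniform sign in $s$. Jensen's inequality over $\sigma$ and Parseval's identity over $h$ give
$$\|\Delta\|_{\pi_1}^2\ge\frac{\kappa_b}{32}\sum_q\nu(q)\sum_j\big(\Delta^\top(\tilde e_{(q,j)}-\tilde e_q)\big)^2.$$
With $w^0=\sum_q\nu(q)(X_q-e_q)$, these two bounds imply
$$|\Delta^\top(w_o'-w^0)|\le\frac{7\|\Delta\|_{\pi_1}}{\sqrt{\kappa_b\nu(q)}}.$$
Let $\bar w'=\sum_o\nu(o)w_o'$. Since $\sum_o\nu(o)/\nu(q)\le Q$, Cauchy–Schwarz and (19) give
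$$\mu_b'\sum_o\nu(o)\Delta_o^\top(w_o'-\bar w')\le14\Big(HQ\sum_ox_o\|\Delta_o\|_{\pi_1}^2\Big)^{1/2}.$$
By (15) with $r=HQ$ and $n'=H$, the total is $O(R^*\sqrt{H\log T/m})$.

Finally, consider the last term in the decomposition of $w_o$ in (23). Let $P'$ be the posterior law of $\ell$ given that $a^*$ uses $w_o$ in task $b$. Each test action has probability at least $T^{-1/2}/\operatorname{poly}(m)$, so the distance in Lemma 4 satisfies $\delta^2\le\operatorname{poly}(m)\sqrt T\,D_o$. For every nonsuspicious item $o'=(q',j')$, that lemma gives
$$|\Delta_o^\top(e_{o'}^\uparrow-e_{q'}^\uparrow)|\le\eta+\operatorname{poly}(m)\big(\sqrt T\,D_o\big)^{1/8}.$$
Apply this with $o'=o$ and with $o'\sim\nu$. By Jensen's inequality and (14), the total is at most
$$2^{1-n}HT\Big(\eta+\operatorname{poly}(m)\Big(\frac{\log T}{\sqrt T}\Big)^{1/8}\Big).$$
We have $T\ge m^{2C_0}$, and the exponent in $\operatorname{poly}(m)$ does not depend on $C_0$. For a large enough $C_0$, this total is at most $2\eta R^*$.

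Every contribution to (20) is therefore $O(R^*G^{-1/8}\log T)$. $\square$
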